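\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{G^\dagger}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of universal approximation\\ for operator learning with neural bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hauck and Zhang that encode-approximate-reconstruct models with neural basis functions approximate continuous operators uniformly on compact subsets of $L^2$. The proof covers the input set by finitely many balls centered at networks and writes the approximator in closed form, as the successive drops of a running minimum. It uses no projection, no extension theorem, no Stone--Weierstrass argument, and no perturbation of the encoder. For a general activation, the only fact about networks that it quotes is the classical finite-dimensional approximation theorem. For ReLU and leaky ReLU even that is unnecessary, because the formula is already a network and the same argument proves the classical theorem. Approximation in mean square follows as a corollary.
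\end{abstract}

\noindent\textbf{Keywords:} Operator learning, universal approximation, neural basis functions, partition of unity, leaky ReLU

\section{Introduction}
\label{sec:intro}

Operator learning approximates maps between function spaces, such as solution operators of partial differential equations, by models with finitely many parameters. Its approximation theory goes back to \citet{chen1995}. Many of these models turn the input function into a vector, apply a neural network, and turn the result back into a function \citep{lanthaler2022}. In the model of \citet{hauck2025}, the first stage takes inner products with neural networks and the last stage forms a linear combination of neural networks, so that neither is tied to a grid. Their main theorem states that this model approximates every continuous operator uniformly on a compact set.

The difficulty in such a theorem is that the model sees only finitely many inner products of its input. Hauck and Zhang leave this step to a theorem of \citet{schwab2023}. Other proofs handle it by projecting onto a finite-dimensional subspace or by invoking an abstract density theorem.

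We use instead the fact that inner products with $f_1,\dots,f_n$ are enough to tell which of these functions are nearly closest to the input. Our contributions are the following:
\begin{itemize}\itemsep 0pt
\item We prove the theorem under its original hypotheses from one finite cover and one explicit formula. The centers of the cover serve directly as the encoder basis.
\item For leaky ReLU, the activation that Hauck and Zhang implement, we assume no approximation theorem for networks. Beyond elementary facts about compactness, we use only the density of continuous functions in $L^2$.
\item We deduce approximation in mean square for every square-integrable operator, and an explicit tolerance for quadrature errors in the encoder.
\end{itemize}

Section~\ref{sec:background} describes the model and earlier proofs. Section~\ref{sec:proof} gives the new proof and compares it with them, and Section~\ref{sec:conclusion} discusses its limits.

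\section{Operator learning}
\label{sec:background}

We first fix the terminology and then review the known routes to the theorem. All vector spaces are real.

\subsection{Models with neural bases}

A \emph{network} with activation $\sigma:\R\to\R$ is a map $L_k\circ\sigma\circ\dots\circ\sigma\circ L_0$, where the $L_j$ are affine maps between Euclidean spaces and $\sigma$ acts on each coordinate. Networks are assumed to be measurable and locally bounded. The theorem of Hauck and Zhang does not prescribe an activation or a depth, so we allow any class of networks with the usual approximation property.

\begin{definition}[Universal class]
\label{def:universal}
A class of networks is \emph{universal} if, for all positive integers $d$ and $n$,
\begin{enumerate}\itemsep 0pt
\item[(i)] every continuous map from a compact subset of $\R^d$ to $\R^n$ is a uniform limit of members of the class, and
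\item[(ii)] whenever $f_1,\dots,f_n:\R^d\to\R$ are members, so is $(f_1,\dots,f_n)$.
\end{enumerate}
\end{definition}

The classical approximation theorem \citep[Theorem~3.1]{pinkus1999} states that networks with one hidden layer satisfy (i) whenever $\sigma$ is continuous and not a polynomial. They satisfy (ii) because hidden layers can be placed side by side. Hauck and Zhang invoke this same theorem, in addition to that of \citet{schwab2023}.

\begin{definition}[Model with neural bases; \citealp{hauck2025}]
\label{def:model}
Let $\Omega_\U\subseteq\R^{d_\U}$ and $\Omega_\V\subseteq\R^{d_\V}$ be compact. Three networks $\Phi^E:\R^{d_\U}\to\R^p$, $\Phi^A:\R^p\to\R^q$, and $\Phi^R:\R^{d_\V}\to\R^q$ define the model $G_\theta:L^2(\Omega_\U)\to L^2(\Omega_\V)$ given by
\begin{equation}
\label{eq:model}
G_\theta(u)=\sum_{i=1}^q\Phi^A_i\big(\langle u,\Phi^E_1\rangle,\dots,\langle u,\Phi^E_p\rangle\big)\,\Phi^R_i .
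\end{equation}
The inner products form the \emph{encoder}, $\Phi^A$ is the \emph{approximator}, and the linear combination is the \emph{reconstructor}. The dimensions $p$ and $q$ may be chosen freely.
\end{definition}

\subsection{Brief review of existing proofs}
\label{sec:review}

Earlier arguments for this theorem and its relatives fall into three groups, based on projections, on density theorems, and on finite covers.

Projection proofs first replace the operator by a map between finite-dimensional spaces \citep[Lemma~22]{kovachki2023}. \citet{hauck2025} start from Theorem~3.1 of \citet{schwab2023}, which already supplies an encode-approximate-reconstruct model built on Riesz bases. They replace its three components by networks and track the resulting errors. \citet{godeke2025} prove a general theorem that covers the closely related BasisONet of \citet{hua2023}. \citet{oliveira2026} treat all locally convex spaces. In the normed case they use a partition of unity on the output side, and an extension theorem and a projection on the input side.

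Density proofs show, by the Stone--Weierstrass theorem or a related result, that functions of finitely many linear functionals are dense among continuous functionals. See \citet{stinchcombe1999}, \citet{cuchiero2023}, and \citet{rossi2005}, who already allow the functionals to be inner products with networks. These proofs can be brief, but the reduction to finitely many measurements takes place inside the quoted theorem. Vector-valued outputs require a further argument.

Covering proofs average over a finite set of points $u_i$ with weights proportional to $\max(0,\delta-\|u-u_i\|)$, following \citet{leray1934}; see \citet{zappala2024} and \citet[Lemma~3.5]{liushen2026}. In infinite dimensions these weights are generally not functions of finitely many inner products. \citet{krylov2026}, whose argument is the closest to ours, therefore project onto the span of the $u_i$ and take a partition of unity on the projected set. They then apply Stone--Weierstrass, and use a second partition of unity for vector-valued outputs. Their basis functions are not required to be networks.

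\section{Proposed proof}
\label{sec:proof}

Our proof belongs to the third group. In the identity
\begin{equation}
\label{eq:lift}
\|u-f\|^2=\|u\|^2+\big(\|f\|^2-2\langle u,f\rangle\big),
\end{equation}
the only term that the encoder cannot supply is $\|u\|^2$, and this term is the same for every center $f$. We therefore use weights that depend only on differences of squared distances.

The ingredients are known. Identity \eqref{eq:lift} is the standard way to describe Voronoi cells by affine functions \citep{edelsbrunner1986}, and \citet{liu2025} combine partitions of this kind with softmax to prove universality of attention in finite dimensions. Piecewise linear probability vectors supported on nearly optimal coordinates appear in \citet{martins2016} and \citet{epasto2020}; formula \eqref{eq:A} below is a variant that needs no sorting. The exact computation of minima by ReLU networks is also standard \citep{arora2018}. What we add is their combination into a direct proof for operators.

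\subsection{Approximation theory}

All the work is in the following proposition. In the application, $X_0$ and $Y_0$ will be sets of networks.

\begin{proposition}
\label{prop:main}
Let $X$ be an inner product space and $Y$ a normed space, with dense subsets $X_0$ and $Y_0$. Let $\U\subseteq X$ be nonempty and compact, let $\G:\U\to Y$ be continuous, and let $\eps>0$. Then there exist $f_1,\dots,f_n\in X_0$, $g_1,\dots,g_n\in Y_0$, and a map $A:\R^n\to\R^n$, built from finitely many affine maps and minima, such that
\begin{equation}
\label{eq:goal}
\forall u\in\U\qquad\Big\|\G(u)-\sum_{i=1}^nA_i(E(u))\,g_i\Big\|<\eps,
\end{equation}
where $E(u)=(\langle u,f_1\rangle,\dots,\langle u,f_n\rangle)$.
\end{proposition}

\begin{proof}
By uniform continuity, choose $\delta>0$ such that $\|\G(u)-\G(u')\|<\eps/2$ for all $u,u'\in\U$ with $\|u-u'\|<3\delta$.

\smallskip
\noindent\textbf{Step 1 (Encoder).} The open balls of radius $\delta$ with centers in $X_0$ cover $\U$. Take a finite subcover in which every ball meets $\U$, and let $f_1,\dots,f_n$ be the centers.

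\smallskip
\noindent\textbf{Step 2 (Reconstructor).} Pick $u_i\in\U$ in the $i$th ball, and pick $g_i\in Y_0$ with $\|g_i-\G(u_i)\|<\eps/2$. By the triangle inequality, every $u\in\U$ satisfies
\begin{equation}
\label{eq:near}
\|u-f_i\|<2\delta\quad\Longrightarrow\quad\|u-u_i\|<3\delta\quad\Longrightarrow\quad\|\G(u)-g_i\|<\eps .
\end{equation}

\smallskip
\noindent\textbf{Step 3 (Approximator).} For $\z\in\R^n$ and $1\le i\le n$, put $t_i=\|f_i\|^2-2z_i$ and
\begin{equation}
\label{eq:A}
m_0=\delta^2+\min_jt_j,\qquad m_i=\min(m_{i-1},t_i),\qquad A_i(\z)=\frac{m_{i-1}-m_i}{\delta^2}.
\end{equation}
Since $m_0\ge m_1\ge\dots\ge m_n=m_0-\delta^2$, the numbers $A_i(\z)$ are nonnegative and sum to $1$.

Now let $u\in\U$ and $\z=E(u)$. If $A_i(\z)>0$, then $t_i<m_{i-1}\le m_0$. Adding $\|u\|^2$ to both sides of $t_i<m_0$ and using \eqref{eq:lift}, we get
\begin{equation}
\label{eq:active}
\|u-f_i\|^2<\delta^2+\min_j\|u-f_j\|^2<2\delta^2 .
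\end{equation}
By \eqref{eq:near}, the sum in \eqref{eq:goal} is thus a convex combination of points in the open ball of radius $\eps$ about $\G(u)$. Hence it lies in that ball.
\end{proof}

We now obtain the uniform approximation theorem of \citet[Section~3.2]{hauck2025}.

\begin{theorem}[Hauck and Zhang]
\label{thm:main}
Let $\Omega_\U$ and $\Omega_\V$ be compact, let $\U$ be a compact subset of $L^2(\Omega_\U)$, and let $\G:\U\to L^2(\Omega_\V)$ be continuous. For every $\eps>0$ and every universal class, some model \eqref{eq:model} with all three networks in that class satisfies
\[
\forall u\in\U\qquad\|G_\theta(u)-\G(u)\|_{L^2(\Omega_\V)}<\eps .
\]
\end{theorem}

\begin{proof}
We may assume that $\U$ is nonempty. On a compact domain, continuous functions are dense in $L^2$ and uniform convergence implies $L^2$ convergence. So the scalar networks of the class form dense subsets $X_0\subseteq L^2(\Omega_\U)$ and $Y_0\subseteq L^2(\Omega_\V)$. Apply Proposition~\ref{prop:main} with tolerance $\eps/2$, and set $\Phi^E=(f_1,\dots,f_n)$ and $\Phi^R=(g_1,\dots,g_n)$.

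Choose $\eta>0$ with $\eta\sum_i\|g_i\|\le\eps/2$. As $A$ is continuous and $E(\U)$ is compact, the class contains a network $\Phi^A$ with $|\Phi^A_i-A_i|\le\eta$ on $E(\U)$ for all $i$. Replacing $A$ by $\Phi^A$ moves the sum in \eqref{eq:goal} by at most $\eps/2$.
\end{proof}

This completes the proof of the theorem. For leaky ReLU, Proposition~\ref{prop:main} also replaces the classical approximation theorem, so that no result about networks has to be quoted.

\begin{corollary}
\label{cor:relu}
Let $\sigma(x)=\max(x,\alpha x)$ with $0\le\alpha<1$. Then the networks with activation $\sigma$ and unrestricted depth form a universal class, and in the proof of Theorem~\ref{thm:main} one can take $\Phi^A=A$.
\end{corollary}

\begin{proof}
The formulas
\[
x=\frac{\sigma(x)-\sigma(-x)}{1+\alpha},\qquad|x|=\frac{\sigma(x)+\sigma(-x)}{1-\alpha},\qquad\min(x,y)=\frac{x+y-|x-y|}{2}
\]
show that the identity and the minimum are networks. Padding with identity layers lets us place networks of different depths side by side, which gives (ii) in Definition~\ref{def:universal}. Compositions of networks are networks, so $A$ is a network. For (i), apply Proposition~\ref{prop:main} with $X_0=X$ and $Y_0=Y$ Euclidean. The maps $E$ and $\w\mapsto\sum_iw_ig_i$ are then matrices, so the approximant in \eqref{eq:goal} is a network.
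\end{proof}

Hauck and Zhang also deduce that the mean-square error can be made arbitrarily small when $\G$ is Lipschitz and the input has finite second moments. That conclusion is contained in the next corollary. The use of Lusin's theorem follows \citet{lanthaler2022}, but no clipping of the output is needed, since the model built from \eqref{eq:A} is bounded on the whole space.

\begin{corollary}
\label{cor:stat}
Let $\mu$ be a Borel probability measure on $L^2(\Omega_\U)$, and let $\G:L^2(\Omega_\U)\to L^2(\Omega_\V)$ be a Borel map with $\mathbb{E}_{u\sim\mu}\|\G(u)\|^2<\infty$. For every $\eps>0$, some model \eqref{eq:model} with the activation of Corollary~\ref{cor:relu} satisfies $\mathbb{E}_{u\sim\mu}\|G_\theta(u)-\G(u)\|^2<\eps^2$.
\end{corollary}

\begin{proof}
The truncations $\G\mathbf{1}_{\{\|\G\|\le M\}}$ converge to $\G$ in mean square as $M\to\infty$, so we may assume that $\|\G\|\le M$ everywhere. Let $0<\eta<1$. Lusin's theorem \citep[Theorem~17.12]{kechris1995} states that a Borel map between complete separable metric spaces, with a Borel probability measure on its domain, has a continuous restriction to some compact set $\U$ of measure greater than $1-\eta$. Build the model for this restriction with tolerance $\eta$ and with $\Phi^A=A$. Step~2 gives $\|g_i\|\le M+1$, and for every input the output is a convex combination of the $g_i$. Therefore
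\[
\mathbb{E}_{u\sim\mu}\|G_\theta(u)-\G(u)\|^2\le\eta^2+(2M+1)^2\eta,
\]
which is less than $\eps^2$ for small $\eta$.
\end{proof}

\begin{remark}
In practice the encoder is evaluated by quadrature. Suppose that $u\in\U$ and that the computed vector $\z$ satisfies $|z_j-\langle u,f_j\rangle|\le\delta^2/2$ for all $j$. Each $t_j$ then changes by at most $\delta^2$, so \eqref{eq:active} becomes $\|u-f_i\|^2<4\delta^2$. This still suffices for \eqref{eq:near}. Hence \eqref{eq:goal} holds with $\z$ in place of $E(u)$ and with the same $\eps$, whichever discretization produced $\z$.
\end{remark}

\subsection{Comparison with existing proofs}

The proofs reviewed in Section~\ref{sec:review} use separate tools to reduce the input to finitely many numbers, to reduce the output to finitely many vectors, and to construct the map in between; see Table~\ref{tab:compare}. Here the weights \eqref{eq:A} do all three. Moreover, the encoder basis consists of networks from the start, so no encoder error has to be carried through the approximator.

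\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Proof & Input side & Output side & Map in between\\
\midrule
\textbf{This paper} & identity \eqref{eq:lift} & weights \eqref{eq:A} & weights \eqref{eq:A}\\
Hauck--Zhang & cited theorem, perturbation & cited theorem, perturbation & cited theorem\\
Oliveira--Pestov & projection & partition of unity & extension theorem\\
Krylov--Penkin & projection, partition of unity & second partition of unity & Stone--Weierstrass\\
Density proofs & Stone--Weierstrass & separate argument & Stone--Weierstrass\\
\bottomrule
\end{tabular}
\caption{Tools used by each argument for inputs in a Hilbert space. To reach the model \eqref{eq:model}, each also needs the classical approximation theorem, except for the first when the activation is ReLU or leaky ReLU and the depth is unrestricted.}
\label{tab:compare}
\end{table}

\section{Conclusion and discussion}
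\label{sec:conclusion}

We proved the uniform approximation theorem of Hauck and Zhang from a finite cover, the expansion of a square, and a telescoping sum. For leaky ReLU the same construction gives the approximator exactly and proves the finite-dimensional theorem along the way.

The construction is not meant to be efficient. Its latent dimensions $p=q=n$ equal the size of a cover, which can far exceed the dimension that a projection needs. Theorem~\ref{thm:main} places no restriction on $p$ and $q$; the separate aliasing bound of Hauck and Zhang for fixed $p$ is not treated here. Our argument also relies on the inner product of the input space, so it does not replace the results of \citet{godeke2025} or \citet{oliveira2026} for more general spaces.

\end{document}
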